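\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,booktabs,times,hyperref}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\inner}[1]{\langle #1 \rangle}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\newenvironment{proof}{\par\medskip\noindent{\bf Proof\ }}{\hfill\rule{1.5ex}{1.5ex}\par\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Memorizing with Random Gates: A Counting Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Networks of Gated Linear Units (GaLU) were proposed by Fiat, Malach and Shalev-Shwartz as a tractable model of ReLU networks. Their main result is that gradient descent memorizes $m$ random points in dimension $d$ with $O(\frac{m}{d}\log m)$ neurons. Its proof imports two substantial theorems: the matrix Chernoff inequality, and a bound on the least singular value of a random Khatri-Rao product. We give a short, self-contained proof that needs neither. We turn each neuron into a contraction, expand one matrix exponential as a power series, and in every term average the neurons that appear exactly once. What remains is a scalar series, which factors. This gives the convergence theorem for every sample covered by the original, with the same width, step size and failure probability, including the constants.
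\end{abstract}

\section{Introduction}

How many neurons does gradient descent need in order to fit $m$ labeled points in $\reals^d$? A count of parameters suggests about $\frac{m}{d}$. Fiat, Malach and Shalev-Shwartz \cite{fiat} proved that this is correct up to a logarithm for GaLU networks, in which the gate of each neuron is drawn at random and then frozen. Their theorem bounds the required width in terms of two spectral parameters of the sample. A companion lemma evaluates these parameters for random data.

Once the gates are frozen, training is a least-squares problem. The whole difficulty is to bound the smallest eigenvalue of its Gram matrix from below, and \cite{fiat} does this by two citations. The randomness of the gates is handled by the matrix Chernoff inequality, which is derived from the Golden-Thompson inequality \cite{aw} or from Lieb's concavity theorem \cite{tropp12}. The randomness of the data is handled by the Khatri-Rao estimates in \cite{oymak}. Later work found easier ways to treat the data, for example \cite{bubeck}. For the gates, matrix Chernoff has remained the standard tool, both for this Gram matrix \cite{kim} and for its relatives \cite{becchetti}.

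In this work we replace that tool with the multinomial theorem. The usual obstacle is that the exponential of a sum of matrices is not the product of their exponentials. However, the inequality $\norm{AB}\le\norm{A}\norm{B}$ does not care about the order of the factors. We show that after a shift of the summands, this crude inequality, applied to each term of the exponential series, is already accurate enough. Together with a direct treatment of random data, this gives a complete proof in under two pages. Table \ref{tbl:comparison} lists what each step relies on.

\begin{table}[h]
\caption{Ingredients of the two proofs.}
\label{tbl:comparison}
\centering
\begin{tabular}{lll}
\toprule
Step & Cited in \cite{fiat} & Used here \\
\midrule
Random gates & Matrix Chernoff inequality & Multinomial theorem \\
Kernel of random data & Least singular value of a Khatri-Rao product & One scalar moment \\
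Norm of random data & Random matrix norm bound & Union bound over a net \\
Gradient descent & Convergence theorem for convex problems & Recursion for the residual \\
\bottomrule
\end{tabular}
\end{table}

We stress that the theorem is due to \cite{fiat}, and that our contribution is mainly the first row of the table. The other rows adapt familiar arguments, and we include them so that nothing is left to a citation. Section \ref{sec:relation} gives their sources, and the precedents for the counting argument.

\section{GaLU Networks}

A GaLU network with gates $u_1,\dots,u_k\in\reals^d$ and weights $w=(w^{(1)},\dots,w^{(k)})\in\reals^{dk}$ computes
\[
\mathcal{N}(x)=\sum_{j=1}^k \1_{u_j^\top x\ge 0}\; x^\top w^{(j)} .
\]
The gates are independent $N(0,I_d)$ vectors, and only $w$ is trained.

Let $X\in\reals^{m\times d}$ have the examples $x_1,\dots,x_m$ as its rows, and let $y\in\reals^m$ hold the labels. Write $D_j$ for the diagonal matrix with entries $\1_{u_j^\top x_i\ge0}$, $i\in[m]$. The predictions on the sample are then $\bar{X}w$, where $\bar{X}=[D_1X\ \cdots\ D_kX]$. Gradient descent is the iteration
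\[
w_{t+1}=w_t-\eta\nabla L_S(w_t),\qquad L_S(w)=\frac{1}{2m}\norm{\bar{X}w-y}^2 .
\]
This is the normalization under which the convergence theorem is proved in \cite{fiat}. The Gram matrix of the problem is a sum of independent terms, one for each neuron:
\[
H=\bar{X}\bar{X}^\top=\sum_{j=1}^k H_j,\qquad H_j=D_jXX^\top D_j .
\]
The two parameters of the sample are $\norm{X}$ and
\[
\lambda(X)=\lambda_{\min}(H^\infty),\qquad\text{where } H^\infty=\E_{u_1} [H_1] .
\]
For matrices, $\norm{\cdot}$ is the operator norm, $\norm{\cdot}_F$ is the Frobenius norm, and $\preceq$ is the positive semidefinite order. We write $\sigma_{\min}(\bar{X})^2=\lambda_{\min}(H)$. When this number is positive, $w^*=\bar{X}^\top H^{-1}y$ fits the labels exactly. Throughout, $\delta\in(0,1)$.

\section{Theoretical Results for GaLU Networks}

We state the results here, first for a fixed sample and then for a random one. The proofs are in Appendices \ref{app:opt} and \ref{app:data}.

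\subsection{Optimization Analysis}
\label{sec:opt}

Consider a product of factors chosen, with repetitions, from a list of independent random contractions. If some matrix occurs only once, then the product is linear in it, and taking expectations replaces it by its mean. The repeated factors are harder to average, so we simply bound their norms by $1$. Summing over all products gives the following.

\begin{lemma}
\label{lem:count}
Let $B_1,\dots,B_k$ be independent random $m\times m$ matrices with $\norm{B_j}\le1$ and $\norm{\E B_j}\le q$. Then for every $s\ge0$,
\[
\norm{\E\, e^{s(B_1+\dots+B_k)}}\le\big(e^s-(1-q)s\big)^k .
\]
\end{lemma}

We apply this to $B_j=I-2H_j/\norm{X}^2$. Small eigenvalues of $H$ become large eigenvalues of $\sum_j B_j$, which the exponential detects. Because each gate is open on each example with probability $\frac12$, we may take $q=1-2\lambda(X)/\norm{X}^2$. Markov's inequality with $s=\frac14$ then gives exactly Lemma 1 of \cite{fiat}.

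\begin{lemma}
\label{lem:gates}
If $\lambda(X)>0$ and $k\ge\frac{8\norm{X}^2}{\lambda(X)}\log\frac{m}{\delta}$, then $\sigma_{\min}(\bar{X})^2\ge\frac{k}{2}\lambda(X)$ with probability at least $1-\delta$.
\end{lemma}

On this event every gradient step shrinks the residual by a fixed factor, and we obtain the main theorem.

\begin{theorem}
\label{thm:main}
Suppose that $\lambda(X)>0$ and $k\ge\frac{8\norm{X}^2}{\lambda(X)}\log\frac{m}{\delta}$, and let $\eta=\frac{m}{k\norm{X}^2}$. With probability at least $1-\delta$ over the gates, for all labels $y$, all initial weights $w_0$ and all $t\ge0$,
\[
L_S(w_t)\le\exp\left(-\frac{t\lambda(X)}{\norm{X}^2}\right)L_S(w_0).
\]
In particular, for every $\epsilon>0$ we have $L_S(w_t)\le\epsilon$ whenever
\[
t\ge\frac{\norm{X}^2}{\lambda(X)}\log\frac{k\norm{X}^2\norm{w_0-w^*}^2}{m\epsilon}.
\]
\end{theorem}

Theorem 1 of \cite{fiat} is the last assertion with twice as many iterations.

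\subsection{Memorization of a Random Sample}
\label{sec:data}

To reach a width of order $\frac{m}{d}\log\frac{m}{\delta}$, we need the values of $\norm{X}$ and $\lambda(X)$ for typical data. The entries of $H^\infty$ are given by a power series in $\inner{x_i,x_l}$ with nonnegative coefficients, and any single term bounds $H^\infty$ from below. The proof in \cite{fiat} keeps the quadratic term, which leads to the Khatri-Rao product. We keep the term of degree six. Its off-diagonal entries are so small that it is enough to add up their squares.

\begin{lemma}
\label{lem:data}
Let $x_1,\dots,x_m$ be independent and uniform on $\mathbb{S}^{d-1}$, where $d\le m\le d^2/35$. With probability at least $1-\frac1m-e^{-m}$,
\[
\norm{X}^2\le\frac{48m}{d}\qquad\text{and}\qquad\lambda(X)\ge\frac{3}{160\pi}.
\]
\end{lemma}

\begin{corollary}
\label{crl:memorize}
Draw the sample as in Lemma \ref{lem:data}, independently of the gates. Let $C=2560\pi$ and $k\ge 8C\frac{m}{d}\log\frac{m}{\delta}$. With probability at least $1-\frac1m-e^{-m}-\delta$, we have $\sigma_{\min}(\bar{X})^2\ge\frac{3k}{320\pi}$, and gradient descent with the step size of Theorem \ref{thm:main} satisfies
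\[
L_S(w_t)\le e^{-td/(Cm)}L_S(w_0)\qquad\text{for all $y$, $w_0$ and $t$.}
\]
\end{corollary}

Lemma 2 of \cite{fiat} asserts the existence of positive constants $c_1,c_2,\gamma_1,\gamma_2$ with the following property. If $d\le m\le c_2d^2$ and $k\ge\frac{64\pi}{c_1^2}\frac{m}{d}\log\frac{m}{\delta}$, then $\sigma_{\min}(\bar{X})^2\ge\frac{kc_1^2}{4\pi}$, except with probability $me^{-\gamma_1\sqrt{m}}+\frac1m+(2m+1)e^{-\gamma_2d}+\delta$. Corollary \ref{crl:memorize} implies this with $c_1^2=\frac{1}{320}$, $c_2=\frac1{35}$ and $\gamma_1=\gamma_2=1$.

\section{Relation to Earlier Proofs}
\label{sec:relation}

\subsection{Counting vs. Matrix Chernoff}

Lemma \ref{lem:gates} is a quick consequence of the matrix Chernoff inequality, so the fair comparison is with a proof of that inequality. We keep its first step, due to Ahlswede and Winter \cite{aw}, which is to apply Markov's inequality to the trace of an exponential. The hard step is to separate the summands inside the exponential, and this is where the Golden-Thompson inequality or Lieb's theorem enters \cite{aw,tropp12}. More elementary approaches to matrix concentration use exchangeable pairs and a mean value trace inequality \cite{mackey}, or symmetrization, a trace AM-GM inequality and a matrix Khintchine inequality \cite{tropp16}. In Lemma \ref{lem:count}, the only facts used about the norm are that it is subadditive and submultiplicative.

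Singling out the letters that occur once in a word is an old device of the moment method. It appears in Wigner's proof of the semicircle law. Closer to our setting, Alon and Roichman \cite{alon}, following Broder and Shamir, used it to show that random Cayley graphs are expanders. Their argument was later simplified by an appeal to matrix Chernoff \cite{landau}, and we go in the opposite direction. The count is painless here because the exponential series makes the multiplicities of the letters independent, which is the standard Poissonization trick. We are not aware of an earlier derivation of Lemma \ref{lem:gates} along these lines.

\subsection{Other Memorization Arguments}

Bubeck, Eldan, Lee and Mikulincer \cite{bubeck} give a short boosting argument for neurons with random gates, which also avoids matrix concentration. It constructs an approximate fit one neuron at a time, with a width proportional to $\log\frac1\epsilon$. It does not supply the eigenvalue bound of Lemma \ref{lem:gates} or the gradient descent rate of Theorem \ref{thm:main}.

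The idea behind Lemma \ref{lem:data} is known. Higher-order terms of the kernel are considered in \cite{oymak}, and are combined with diagonal dominance in \cite{panigrahi,bubeck}. We use the Frobenius norm instead, so that a single moment suffices. The bound on $\norm{X}$ is the textbook net argument \cite{vershynin}.

\section{Discussion}

We have proved the memorization theorem for GaLU networks from first principles. Lemma \ref{lem:count} is not a substitute for matrix Chernoff in general. It sees each mean only through its norm, so it is weak when different summands cover different directions. It also yields the exponent $\frac18$, which is the one in the statements of \cite{fiat}, where the sharp Chernoff exponent is $\frac{1-\log2}{2}\approx0.153$. Neither restriction affects the theorem. The separate results of \cite{fiat} on generalization and on the comparison with ReLU networks are outside the scope of this paper.

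\appendix

\section{Proofs of Section \ref{sec:opt}}
\label{app:opt}

\begin{proof} of Lemma \ref{lem:count}.
Expand the exponential into words:
\[
e^{s(B_1+\dots+B_k)}=\sum_{n\ge0}\frac{s^n}{n!}\sum_{j_1,\dots,j_n\in[k]}B_{j_1}\cdots B_{j_n}.
\]
The norms of the terms add up to at most $e^{sk}$, so we may take expectations term by term.

Fix a word, and let $n_j$ be the number of times the index $j$ occurs in it. Condition on the matrices with $n_j\ge2$. The word is linear in each matrix with $n_j=1$, so by independence, averaging over these matrices replaces each of them by its mean, in the same position. These factors now have norm at most $q$, and the others have norm at most $1$. Hence
\[
\norm{\E[B_{j_1}\cdots B_{j_n}]}\le\prod_{j=1}^k a_{n_j},\qquad\text{where $a_1=q$ and $a_r=1$ for $r\ne1$.}
\]
There are $\frac{n!}{n_1!\cdots n_k!}$ words with multiplicities $n_1,\dots,n_k$. Therefore
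\[
\norm{\E\, e^{s(B_1+\dots+B_k)}}
\le\sum_{n_1,\dots,n_k\ge0}\ \prod_{j=1}^k\frac{a_{n_j}s^{n_j}}{n_j!}
=\Big(\sum_{r\ge0}\frac{a_rs^r}{r!}\Big)^k
=(e^s-s+qs)^k .
\]
\end{proof}

\begin{proof} of Lemma \ref{lem:gates}.
Write $\lambda=\lambda(X)$ and $R=\norm{X}^2$. Since $\lambda>0$, no example is zero, so $\E D_j=\frac12I$. From $XX^\top\preceq RI$ and $D_j^2=D_j$ we get
\begin{equation}
\label{eq:order}
0\preceq H_j\preceq RD_j\preceq RI,\qquad\text{and so}\qquad \lambda I\preceq\E H_j\preceq\tfrac{R}{2}I .
\end{equation}
Thus $B_j=I-\frac2RH_j$ has its spectrum in $[-1,1]$, and $\E B_j$ has its spectrum in $[0,1-\frac{2\lambda}{R}]$. Note that $\frac14\sum_jB_j=\frac k4I-\frac{H}{2R}$. Apply Lemma \ref{lem:count} with $s=\frac14$ and $q=1-\frac{2\lambda}{R}$, divide by $e^{k/4}$, and use $e^{-1/4}\ge\frac34$:
\[
\E\tr e^{-H/(2R)}\le m\norm{\E\, e^{-H/(2R)}}
\le m\Big(1-e^{-1/4}\frac{\lambda}{2R}\Big)^k
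\le m\,e^{-3k\lambda/(8R)} .
\]
The eigenvalues of $e^{-H/(2R)}$ are positive. If $\lambda_{\min}(H)\le\frac{k\lambda}{2}$, then one of them, and hence the trace, is at least $e^{-k\lambda/(4R)}$. By Markov's inequality,
\[
\prob{\lambda_{\min}(H)\le\tfrac{k\lambda}{2}}
\le m\,e^{-3k\lambda/(8R)}\,e^{k\lambda/(4R)}
=m\,e^{-k\lambda/(8R)}\le\delta .
\]
\end{proof}

\begin{proof} of Theorem \ref{thm:main}.
Keep the notation $\lambda,R$. By Lemma \ref{lem:gates} and (\ref{eq:order}), with probability at least $1-\delta$ we have $\frac{k\lambda}{2}I\preceq H\preceq kRI$. Let $r_t=\bar{X}w_t-y$. A gradient step is $w_{t+1}=w_t-\frac{1}{kR}\bar{X}^\top r_t$, so
\[
r_{t+1}=\Big(I-\frac{H}{kR}\Big)r_t .
\]
The matrix in parentheses has its spectrum in $[0,1-\frac{\lambda}{2R}]$. Hence $\norm{r_t}^2\le e^{-t\lambda/R}\norm{r_0}^2$, which is the first claim. The second follows because $r_0=\bar{X}(w_0-w^*)$, so that $L_S(w_0)\le\frac{kR}{2m}\norm{w_0-w^*}^2$.
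\end{proof}

\section{Proofs of Section \ref{sec:data}}
\label{app:data}

\begin{proof} of Lemma \ref{lem:data}.
Let $x$ be uniform on the sphere, let $v$ be a fixed unit vector, and let $\rho$ be the length of an independent $N(0,I_d)$ vector. Then $g=\rho\inner{x,v}$ is $N(0,1)$, and $\E\rho^{2p}\ge d^p$ by Jensen's inequality. So for every integer $p\ge0$,
\begin{equation}
\label{eq:moment}
\E\inner{x,v}^{2p}\le d^{-p}\,\E g^{2p}.
\end{equation}

\emph{The bound on $\lambda(X)$.} A random gate is open on both of two unit vectors at angle $\theta$ with probability $\frac{\pi-\theta}{2\pi}$. Thus, with $z=\inner{x_i,x_l}$,
\[
H^\infty_{il}=\frac z4+\frac{z\arcsin z}{2\pi}
=\frac z4+\frac{1}{2\pi}\Big(z^2+\frac{z^4}{6}+\frac{3z^6}{40}+\cdots\Big).
\]
The series has nonnegative coefficients and converges on $[-1,1]$. The matrix $G_p$ with entries $\inner{x_i,x_l}^p$ is the Gram matrix of the tensors $x_i^{\otimes p}$, so $G_p\succeq0$. Dropping all terms but one gives $H^\infty\succeq\frac{3}{80\pi}G_6$. The diagonal entries of $G_6$ equal $1$. By (\ref{eq:moment}), $\E g^{12}=10395$ and $d^2\ge35m$,
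\[
\E\norm{G_6-I}_F^2\le\frac{10395\,m^2}{d^6}\le\frac{10395}{35^3\,m}\le\frac{1}{4m}.
\]
By Markov's inequality, $\norm{G_6-I}_F\le\frac12$ with probability at least $1-\frac1m$. In that case $G_6\succeq\frac12I$, and $\lambda(X)\ge\frac{3}{160\pi}$.

\emph{The bound on $\norm{X}$.} Applying (\ref{eq:moment}) to each term of the exponential series gives $\E e^{d\inner{x,v}^2/4}\le\E e^{g^2/4}=\sqrt2$. The rows of $X$ are independent, so by Markov's inequality
\[
\prob{\norm{Xv}^2>\tfrac{12m}{d}}\le 2^{m/2}e^{-3m}.
\]
Let $V$ be a maximal $\frac12$-separated subset of the sphere. The open balls of radius $\frac14$ around its points are disjoint and lie in a ball of radius $\frac54$, so $|V|\le5^d\le5^m$. Every unit vector is within $\frac12$ of $V$, so $\norm{X}\le\max_{v\in V}\norm{Xv}+\frac12\norm{X}$. Hence $\norm{X}^2\le4\max_{v\in V}\norm{Xv}^2$, and a union bound gives
\[
\prob{\norm{X}^2>\tfrac{48m}{d}}\le\big(5\sqrt2\,e^{-3}\big)^m\le e^{-m}.
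\]
\end{proof}

\begin{proof} of Corollary \ref{crl:memorize}.
Condition on a sample that satisfies both bounds of Lemma \ref{lem:data}. Then $\frac{\norm{X}^2}{\lambda(X)}\le C\frac md$ and $\frac k2\lambda(X)\ge\frac{3k}{320\pi}$. The event of Lemma \ref{lem:gates} has conditional probability at least $1-\delta$, and the conclusion of Theorem \ref{thm:main} holds on this same event.
\end{proof}

\end{document}
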